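\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem*{theorem}{Theorem}

\title{Log-Time K-Means for 1D Data Revisited:\\ A Short Proof by Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On sorted one-dimensional (1D) data with prefix sums, the standard $k$-means heuristics can be run without reading most of the points. Hyun showed that greedy $k$-means++ with $l$ local trials then takes $O(lk^2\log n)$ time, that $i$ Lloyd iterations take $O(ik\log n)$ time, and that a binary search finds a two-cluster Lloyd fixed point in $O(\log n)$ time.

We give a simpler proof. For two clusters, the original argument follows the motion of the centroids and then proves an intermediate value statement. We replace it by one inequality and one loop invariant: the search always moves downhill in the clustering cost, so its range never becomes empty. For $k$ clusters, we use the fact that a new centroid affects only the gap between its two neighbors. This removes all re-sorting and global recomputation from the initialization, and lowers its cost to $O(lk\log n)$.

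\medskip
\noindent\textbf{Keywords:} one-dimensional $k$-means, Lloyd fixed points, $k$-means++, binary search, local search
\end{abstract}

\section{Introduction}

The $k$-means problem asks for $k$ centroids that represent $n$ points with small squared error. It is usually attacked by $k$-means++ initialization \cite{av} followed by Lloyd's algorithm \cite{lloyd}. On the line, the exact optimum is computable in $O(n\log n)$ time \cite{chi}. When the same sorted array is clustered many times, however, it is useful to have methods whose cost per call is far below $n$.

Hyun \cite{hyun} gave two such methods. We prove his main result in the following form, with the conventions of Section~\ref{sec:background}.

\begin{theorem}
Let $n\ge2$ weighted points on the line be given in sorted order, together with their prefix sums.
\begin{enumerate}
\item \textbf{$k$ clusters.} Greedy $k$-means++ with $l$ local trials can be carried out exactly in $O(lk^2\log n)$ time, and in fact in $O(lk\log n)$ time. Any $i$ iterations of Lloyd's algorithm can be carried out in $O(ik\log n)$ time.
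\item \textbf{Two clusters.} Hyun's deterministic binary search returns a Lloyd fixed point in $O(\log n)$ time.
\end{enumerate}
\end{theorem}

As in \cite{hyun}, unprepared input costs an extra $O(n\log n)$ for sorting and $O(n)$ for the prefix sums. The simplifications are the following.
\begin{itemize}
\item \textbf{One gap per candidate.} The original initialization rebuilds all cluster boundaries for every candidate centroid. We draw and evaluate a candidate inside a single gap between existing centroids. The output distribution is unchanged, and a factor of $k$ is saved.
\item \textbf{Descent in place of monotonicity.} We analyze the two-cluster search without altering it. The whole proof is in Section~\ref{sec:validity}. It rests on the fact that moving a point to a nearer centroid lowers the cost.
\end{itemize}

\section{Background}\label{sec:background}

This section fixes the definitions and credits earlier work. No cited result is needed in the proofs.

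\subsection{Weighted $k$-Means Clustering}

The data are reals $x_1\le\dots\le x_n$ with weights $w_t>0$. Repeated values are allowed. Points of weight zero influence no mean, cost or sampling probability, and can be dropped during preprocessing. The within-cluster sum of squares (WCSS) of centroids $c_1,\dots,c_k$ is
\[
\Phi(c_1,\dots,c_k)=\sum_{t=1}^n d_t,\qquad d_t=w_t\min_s\,(x_t-c_s)^2 .
\]
For a nonempty cluster $B$, the quadratic $c\mapsto\sum_{t\in B}w_t(x_t-c)^2$ has the weighted mean of $B$ as its unique minimizer.

The given prefix sums are those of $w_t$, $w_tx_t$ and $w_tx_t^2$. Arithmetic operations, comparisons and uniform random draws have unit cost. A clustering is reported by its centroids and boundary indices.

\subsection{Lloyd's Algorithm}

One iteration assigns each point to a nearest centroid, breaking ties in a fixed direction, and then moves the centroid of each nonempty cluster to its mean. A partition is a \textbf{Lloyd fixed point} if no point is strictly nearer to the mean of another cluster than to the mean of its own. This is the property that \cite{hyun} establishes and calls a local minimum of Lloyd's algorithm. Section~\ref{sec:ties} treats local minima in the topological sense.

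\subsection{$k$-Means++ Initialization}

The first centroid is a point $x_t$ drawn with probability proportional to $w_t$. In each of the next $k-1$ rounds, the greedy version of $k$-means++ \cite{av} draws $l$ independent candidates, taking $x_t$ with probability $d_t/\Phi$ for the current centroids. It keeps the candidate that lowers $\Phi$ the most. For part~1 of the theorem we assume at least $k$ distinct values, so that this procedure is defined. In particular, $k\le n$.

\subsection{Relevant Works}

Gr{\o}nlund et al.\ \cite{gronlund} survey exact algorithms for the 1D problem. They describe the standard evaluation of cluster costs by prefix sums, and they already note the $O(k\log n)$ cost of a Lloyd iteration on sorted data. Charikar et al.\ \cite{charikar} implement ordinary 1D $k$-means++ in $O(n\log n)$ expected time. They use the locality of each update and a tree of sums over the points. Our initialization combines these two ideas with Hyun's sampling from implicit partial sums, and stores one number per gap instead of one per point.

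The two-cluster search is due to Hyun \cite{hyun}, whose proof is the only earlier one we know. It is in essence the argument that bisection finds a fixed point of a monotone map on a chain; see Dang, Qi and Ye \cite{dqy}.

Our proof joins two other known ideas. The first is the textbook invariant for finding a local minimum of an arbitrary array; Llewellyn, Tovey and Trick \cite{ltt} study that problem on general graphs. The second is that a partition which no single-point move improves is a Lloyd fixed point; see Telgarsky and Vattani \cite{tv}. Kodathala \cite{kodathala} also applies bisection to the two-cluster cost, in the setting of Otsu thresholding, but assumes that the cost is unimodal. Our observation is that Hyun's search maintains the array invariant on every input, although it never evaluates the cost.

Li, Metel and Takeda \cite{lmt} show that ties can keep a Lloyd fixed point from being a true local minimum, and that moving a tied point lowers the cost. Section~\ref{sec:ties} uses this idea.

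\section{Algorithms and Proof of Validity}

We prove the two parts of the theorem in order.

\subsection{The $k$-Cluster Algorithm}

\subsubsection{WCSS and Prefix Sums}\label{sec:prefix}

We use two standard operations.
\begin{itemize}
\item \textbf{Block queries.} For a nonempty block $B$ of consecutive indices and any $c$, the prefix sums give in $O(1)$ time the mean of $B$ and the cost
\[
\sum_{t\in B}w_t(x_t-c)^2=\sum_{t\in B}w_tx_t^2-2c\sum_{t\in B}w_tx_t+c^2\sum_{t\in B}w_t .
\]
\item \textbf{Sampling.} Suppose that at most $n$ nonnegative numbers have total $D>0$, and that each partial sum is available in $O(1)$ time. Draw $r$ uniformly from $(0,D]$ and find, by binary search, the first partial sum that reaches $r$. In $O(\log n)$ time, this selects each term with probability proportional to its value.
\end{itemize}

\subsubsection{Greedy $k$-Means++ Initialization}

Sample the first centroid from the weights. Put $x_0=-\infty$ and $x_{n+1}=+\infty$, and mark the indices $0$ and $n+1$ and those of the centroids chosen so far. A \textbf{gap} is a pair $(p,q)$ of consecutive marked indices. Inside a gap,
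\[
d_t=w_t\min(x_t-x_p,\;x_q-x_t)^2\qquad(p<t<q).
\]
Let $G(p,q)$ be the sum of these terms, so that $\Phi$ is the sum of $G$ over all gaps. As $t$ grows, the minimum passes from its first argument to its second at most once, and a binary search finds where. Each partial sum of the terms then takes at most two block queries. So in $O(\log n)$ time we can compute $G(p,q)$ and, if it is positive, draw $t$ with probability $d_t/G(p,q)$.

Store the gaps and their values of $G$, in any order. For one trial, draw a gap $(p,q)$ with probability $G(p,q)/\Phi$, and then draw $t$ inside it. The result is $t$ with probability $d_t/\Phi$, as required. Adding $x_t$ as a centroid changes no other gap, so it would lower $\Phi$ by exactly
\[
G(p,q)-G(p,t)-G(t,q).
\]
After $l$ trials, take the candidate with the largest decrease and replace its gap by $(p,t)$ and $(t,q)$.

\subsubsection{Complexity Analysis}

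\paragraph{Initialization.} There are fewer than $lk$ trials, and each costs $O(\log n)$ plus the time to draw a gap. Drawing a gap by scanning the list takes $O(k)$ time. This already gives $O(lk(k+\log n))$, which is within Hyun's bound $O(lk^2\log n)$.

For the sharper bound, put the gaps at the leaves of a balanced binary tree with $k+1$ leaves. Unused leaves have value zero, and each inner node holds the sum of the values below it. A gap is drawn by walking down from the root, choosing each child in proportion to its value. Splitting a gap changes two leaves and their ancestors. Both operations take $O(\log k)$ time, so the total is $O(lk\log n)$.

\paragraph{Lloyd iterations.} Sort the centroids. The midpoints of consecutive centroids cut the data into the $k$ clusters, so $k-1$ binary searches find the clusters and at most $k$ block queries give their means. An iteration therefore takes $O(k\log n)$ time. This proves part~1. \qed

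\subsection{The 2-Cluster Algorithm}

\subsubsection{Definitions}

\textbf{Cut} $j$ separates $x_1,\dots,x_j$ from $x_{j+1},\dots,x_n$. For $0\le j\le n$, its cost with centroids $u,v$ and its optimal cost are
\[
F_j(u,v)=\sum_{t\le j}w_t(x_t-u)^2+\sum_{t>j}w_t(x_t-v)^2,
\qquad E(j)=\min_{u,v}F_j(u,v).
\]
For $1\le j\le n-1$, the minimum is attained at the means $\mu_j$ and $\nu_j$ of the two sides, and $\mu_j\le x_j\le x_{j+1}\le\nu_j$. Write $m_j=(\mu_j+\nu_j)/2$. If $x_j\le m_j\le x_{j+1}$, every point is assigned to a nearest mean, so cut $j$ is a Lloyd fixed point.

\subsubsection{Algorithm Description}

Hyun's search keeps a range of cuts $[a,b]$, initially $[1,n-1]$. Each round sets $j=\lfloor(a+b)/2\rfloor$ and computes $m_j$ by two block queries.
\begin{enumerate}
\item If $x_{j+1}<m_j$, set $a\leftarrow j+1$.
\item Otherwise, if $m_j<x_j$, set $b\leftarrow j-1$.
\item Otherwise, return cut $j$, which is a Lloyd fixed point.
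\end{enumerate}

\subsubsection{Proof of Validity}\label{sec:validity}

We show that the search maintains
\begin{equation}\label{eq:inv}
a\le b,\qquad E(a)\le E(a-1),\qquad E(b)\le E(b+1).
\end{equation}
This holds at the start: $E(0)=E(n)$ is the cost of a single cluster, and taking $u=v$ shows that no $E(j)$ is larger.

In case~1 we have $0\le x_{j+1}-\mu_j<\nu_j-x_{j+1}$. Moving $x_{j+1}$ to the left cluster therefore lowers its term of the cost, so
\begin{equation}\label{eq:descent}
E(j+1)\le F_{j+1}(\mu_j,\nu_j)<F_j(\mu_j,\nu_j)=E(j).
\end{equation}
By \eqref{eq:inv} this forces $j\ne b$, and setting $a\leftarrow j+1$ preserves \eqref{eq:inv}. Case~2 is the mirror image: moving $x_j$ to the right cluster gives $E(j-1)<E(j)$, so $j\ne a$, and setting $b\leftarrow j-1$ preserves \eqref{eq:inv}.

Thus the range is never empty. Cases~1 and~2 at least halve its size, so case~3 occurs within $\lceil\log_2n\rceil$ rounds of $O(1)$ time each. This proves part~2. \qed

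\subsubsection{Limitations and Further Guarantees}\label{sec:ties}

As in \cite{hyun}, the output need not be a global optimum. If a point lies exactly at the midpoint, the output need not even be a local minimum of the function $\Phi$. On the points $0,1,3$ with unit weights, the search returns the centroids $(0,2)$, while
\[
\Phi(u,2)=u^2+(1-u)^2+1<2=\Phi(0,2)\qquad(0<u<1).
\]

The same proof supplies a remedy. \emph{Suppose that $x_1<x_n$, and replace $<$ by $\le$ in both tests. Then the search returns a strict local minimum of $\Phi$ within $\lceil\log_2n\rceil$ rounds.}

Indeed, $x_1<x_n$ gives $\mu_j<m_j<\nu_j$. If $x_{j+1}=m_j$, the second inequality of \eqref{eq:descent} becomes an equality. But the first is then strict: since $x_{j+1}\ne\mu_j$, the mean of the first $j+1$ points is not $\mu_j$. So $E(j+1)<E(j)$ still holds, and the tie $x_j=m_j$ is symmetric. The argument of Section~\ref{sec:validity} now yields a cut with $x_j<m_j<x_{j+1}$. These strict inequalities imply that $\Phi=F_j$ in a neighborhood of $(\mu_j,\nu_j)$, which is the unique minimizer of $F_j$. \qed

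\subsection{Summary}

The proofs compare with those of \cite{hyun} as follows.
\begin{itemize}
\item \textbf{$k$ clusters.} The original initialization sums over all clusters at each step of a sampling search. It then re-sorts the centroids and recomputes every boundary and cost for each candidate. Here one routine on a single gap serves both purposes, and the gaps are never sorted. The treatment of Lloyd iterations is the standard one.
\item \textbf{Two clusters.} The original proof shows that both means move monotonically with the cut, and deduces that adjacent cuts cannot send the search toward each other. It then derives an intermediate value statement, classifies the two end cuts, and argues that a fixed point stays in the range. Here there is no monotonicity lemma and no separate existence argument. Inequality \eqref{eq:descent}, which is the usual descent step of Lloyd's algorithm applied to one point, gives the invariant directly.
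\end{itemize}

\section{Conclusion}

Hyun's bounds follow from two local facts: a new centroid changes one gap, and a point moved to a nearer centroid lowers the cost. The first also removes a factor of $k$ from the initialization time. The second also yields a strict local minimum once ties are treated as moves. These results concern exact arithmetic; we have not run experiments, and we make no claim about the measured speedups in \cite{hyun}.

\begin{thebibliography}{99}

\bibitem{av} D.~Arthur and S.~Vassilvitskii, ``k-means++: The advantages of careful seeding,'' in \emph{Proc.\ SODA}, 2007, pp.~1027--1035.

\bibitem{lloyd} S.~P. Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~28, no.~2, pp.~129--137, 1982.

\bibitem{chi} S.~Chi and J.~Lian, ``A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs,'' arXiv:2611.37194, 2026.

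\bibitem{hyun} J.~Hyun, ``Log-time k-means clustering for 1D data: Novel approaches with proof and implementation,'' arXiv:2412.15295, 2024.

\bibitem{gronlund} A.~Gr{\o}nlund, K.~G. Larsen, A.~Mathiasen, J.~S. Nielsen, S.~Schneider, and M.~Song, ``Fast exact k-means, k-medians and Bregman divergence clustering in 1D,'' arXiv:1701.07204, 2017.

\bibitem{charikar} M.~Charikar, M.~Henzinger, L.~Hu, M.~V\"otsch, and E.~Waingarten, ``Simple, scalable and effective clustering via one-dimensional projections,'' arXiv:2310.16752, 2023.

\bibitem{dqy} C.~Dang, Q.~Qi, and Y.~Ye, ``Computations and complexities of Tarski's fixed points and supermodular games,'' arXiv:2005.09836, 2020.

\bibitem{ltt} D.~C. Llewellyn, C.~Tovey, and M.~Trick, ``Local optimization on graphs,'' \emph{Discrete Appl.\ Math.}, vol.~23, no.~2, pp.~157--178, 1989.

\bibitem{tv} M.~Telgarsky and A.~Vattani, ``Hartigan's method: k-means clustering without Voronoi,'' in \emph{Proc.\ AISTATS}, PMLR~9, 2010, pp.~820--827.

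\bibitem{kodathala} S.~V. Kodathala, ``Fast OTSU thresholding using bisection method,'' arXiv:2509.16179, 2025.

\bibitem{lmt} M.~Li, M.~R. Metel, and A.~Takeda, ``Modified K-means algorithm with local optimality guarantees,'' in \emph{Proc.\ ICML}, 2025, arXiv:2506.06990.

\end{thebibliography}

\end{document}
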